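\documentclass{elsart}
\usepackage{amssymb,amsmath}
\begin{document}
\newcommand{\dee}{\,\mbox{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\result}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}

\begin{frontmatter}
\title{Exact Sampling of Copulas from Order Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Baker's copulas are generated by sorting random values from the marginal
distributions, which need not be known. Here we find all the copulas that can
be generated exactly from unknown marginals, by any method. They are those with
a lower semicontinuous density that is polynomially bounded below, and each is
a copula from order statistics of random order. We then find the least mean
number of marginal values per draw that is needed to produce many exact,
independent draws. For all Bernstein copulas, and all smooth positive densities
on the closed cube, it is the supremum of a ratio of relative entropies. For
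Baker's copula of order $n$ it is $(n+1)/2$. The Gaussian, $t$, Clayton and
Gumbel copulas can be generated exactly, but only at infinite mean cost, and
the H\"usler-Reiss copula cannot be generated exactly at all.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Simulation from a copula model usually ends with the inverse probability
transformation, for which the marginal distributions must be known. Often,
however, a marginal distribution is available only as the output of another
simulation. The usual remedy is to reorder independent samples, following Iman
and Conover \cite{iman}. This gives consistent estimates (Mainik
\cite{mainik}), but not a true random sample from the required distribution.

Baker \cite{b08,b14} gave a class of copulas for which this difficulty does not
arise, and we begin by recalling it. Draw $n$ values from each of
$F_1,\dots,F_p$. Independently choose ranks $J_1,\dots,J_p$, each uniform on
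$\{1,\dots,n\}$, and report the $J_i$th smallest value from $F_i$. The result
has marginals $F_i$ and a copula that depends only on the law of the ranks. We
call this a copula of order $n$; these are also known as Bernstein copulas
\cite{sancetta,dou}. Equal ranks give Baker's copula $C_n$, with Spearman
correlation $(n-1)/(n+1)$. Making $n$ random gives the Bessel function copula
of \cite{b14}, and other infinite mixtures of this kind can have tail
dependence \cite{pfeifer}.

Baker \cite{b14} remarked that the scheme needs only random numbers from the
marginals, and suggested storing the unused order statistics when many draws
are wanted. Two questions follow. Which copulas can be generated in this way?
And since the stored values depend on those already used, how much can be saved
if the draws must be independent?

Some definitions are needed. Write $C_F$ for the distribution with copula $C$
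and marginals $F=(F_1,\dots,F_p)$. A {\em procedure} knows $C$ but not $F$. It
reads independent values from the $F_i$ in any order that it chooses, may use
random numbers of its own, and stops with probability one, having read $N_i$
values from $F_i$. It is {\em exact} for $m$ draws if, for all continuous $F$,
it returns $m$ independent vectors with distribution $C_F$. It may use the
values in any way, and not only through their ranks.

The closest earlier work is on the Bernoulli factory, which turns a coin of
unknown bias $x$ into one of bias $h(x)$. Keane and O'Brien \cite{keane} showed
that for nonconstant $h$ this is possible just when $h$ is continuous and both
$h$ and $1-h$ are polynomially bounded below. Paes Leme and Schneider
\cite{leme} treated several coins. Positive series in $x$ and $1-x$ are a
standard tool there \cite{wastlund,nacu}, lower bounds on cost have been
derived from sequential estimation \cite{mendo}, and the saving from producing
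fair coins in bulk goes back to Elias \cite{elias}.

The next section sets up a calculus of such series. Theorem 1, a counterpart of
the Keane-O'Brien theorem, answers the first question, and Theorem 2 shows that
several familiar copulas have infinite mean cost. The main result is Theorem 3,
which answers the second question by showing that the bound from Wald's
identity is attained. It holds for every copula of finite order and every
smooth positive density on the closed cube.

\section{Series of order statistics}
\subsection{Series and their cost}
A {\em configuration} has $M_i$ labelled points of $(0,1)$ in column $i$, for
$i=1,\dots,p$. These divide the interval into $M_i+1$ gaps. A {\em monomial} is
a product of nonnegative integer powers of the gaps, multiplied by the
indicator that the points of each column lie in a specified order. Suppose that
its degree in column $i$ is $e_i$. It is then proportional to the joint density
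of specified order statistics from independent uniform samples of sizes
$M_i+e_i$, the exponent of a gap being the number of unused values in it.

A {\em series} for a function $h$ is a countable sum $h=\sum h_\nu$ of
nonnegative multiples of monomials. If $h$ is a pdf, we can choose $\nu$ with
probability $\int h_\nu$, draw samples of the corresponding sizes from the
$F_i$, and pick out the specified order statistics. This gives the image under
the $F_i^{-1}$ of a configuration with pdf $h$, with no knowledge of $F$.

The {\em weight} of a series is the function $\sum\deg(h_\nu)h_\nu$, where
$\deg$ is total degree. Its {\em cost} is the weight divided by $h$. The mean
number of unused values is thus the mean of the cost under the pdf $h$. Three
rules are immediate:
\begin{itemize}
\item weights add under sums and integrals;
\item costs add under products;
\item if $h$ has a series of weight $W$, then $e^h$ has a series of cost $W$.
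\end{itemize}
The last is the device behind the Poisson estimator \cite{beskos}.

With one point in each of $q$ columns, a series is a positive power series in
$x_l$ and $1-x_l$ on $(0,1)^q$. We may substitute for $x_l$ and $1-x_l$ any two
nonnegative linear combinations of gaps that sum to one, and this preserves
degrees. Throughout,
\[w(x)=\prod_l x_l(1-x_l),\]
and $r$ denotes a constant exponent that may change from line to line.

\subsection{Series for smooth functions}
Here `smooth' means infinitely differentiable.

\result{Lemma 1}{If $g$ is smooth on $[0,1]^q$, then for some constant $a$ the
function $g+a$ has a series of weight at most $A_q\|g\|_{C^{q+3}}$, where $A_q$
depends only on $q$. Hence $e^g$ has a series whose cost obeys the same bound.}

To prove this, extend $g$ to a $2\pi$-periodic function with comparable
$C^{q+3}$ norm. Its Fourier coefficients satisfy
$\sum_k|\hat g_k|(1+|k|^2)=O(\|g\|_{C^{q+3}})$. With $M=1+|k|^2$,
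\[e^{\mathrm{i}k\cdot x}=e^{-qM}\exp\sum_l\{(M+\mathrm{i}k_l)x_l+M(1-x_l)\}.\]
Since $|M+\mathrm{i}k_l|\le M+1$, the expansion of the right-hand side is
dominated term by term by that of
\[e^q=e^{-qM}\exp\sum_l\{(M+1)x_l+(M+1)(1-x_l)\},\]
which has weight $q(M+1)e^q$. Thus
$\mathrm{Re}(\hat g_ke^{\mathrm{i}k\cdot x})+|\hat g_k|e^q$ has a series of
weight at most $2q(M+1)e^q|\hat g_k|$. Summing over $k$ gives the lemma.

We also need functions that are singular at the boundary. A smooth function on
$(0,1)^q$ is called {\em moderate} if it and each of its derivatives is
$O(w^{-r})$, where $r$ may depend on the derivative. It is {\em tame} if it is
also $O(\log(1/w))$.

\result{Lemma 2}{(a) A moderate function $h\ge1$ has a series of weight
$O(w^{-r})$. (b) If $g$ is tame, then $e^{tg}$ has a series of cost
$O((1+|t|)w^{-r})$, uniformly in real $t$.}

For (a), let $\chi$ be smooth and nondecreasing, equal to 0 on $[0,1]$ and to 1
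on $[2,\infty)$. Put
\[\sigma=\sum_{j\ge1}w(1-w)^{j-1}\chi(jw).\]
This is at least $(1-w)^{2/w}$, which is bounded away from zero because
$w\le1/4$. It is moderate, because $1-\sigma$ is the sum of the terms
$w(1-w)^{j-1}\{1-\chi(jw)\}$ with $j\le2/w$. Now
\[h=\sum_{j\ge1}w(1-w)^{j-1}h_j,\qquad
h_j=\tfrac12+(h-\tfrac12)\chi(jw)/\sigma.\]
We have $h_j\ge1/2$, with equality where $w\le1/j$. So $h_j$ and $\log h_j$ are
smooth on the closed cube, with $C^{q+3}$ norms $O(j^r)$, and by Lemma 1 $h_j$
has a series of weight $O(j^r)$. Both $w$ and $1-w$ have finite series of
degree $2q$, as is seen by expanding $1=\prod\{x_l+(1-x_l)\}^2$. The total
weight is therefore $\sum_j w(1-w)^{j-1}O(j^r)=O(w^{-r})$.

For (b) we may take $t\ge0$. Put $\ell=\log(1/w)>1$, choose a positive integer
$a$ with $g+a\ell\ge1$, and let $T=\lceil t\rceil$. Then
\[e^{tg}=w^{aT}\exp\{t(g+a\ell)+(T-t)a\ell\},\]
and (a) applies to $g+a\ell$ and to $\ell$. This proves the lemma.

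\section{Copulas that can be generated exactly}
\subsection{A characterization}
\result{Theorem 1}{For a copula $C$ the following are equivalent.
\begin{itemize}
\item[(a)] There is an exact procedure for one draw.
\item[(b)] There is a random vector $(N,J_1,\dots,J_p)$, independent of the
data, such that taking the $J_i$th smallest of $N$ values from each $F_i$ gives
a draw from $C_F$, for every $F$.
\item[(c)] $C$ has a lower semicontinuous density $c:(0,1)^p\to(0,\infty]$ with
$c\ge w^k$ for some integer $k$.
\end{itemize}}

Statement (b) says that $C$ has a density with a series, because the degrees in
different columns can be equalized by factors $u_i+(1-u_i)$. Clearly (b)
implies (a). It also implies (c), since a series is lower semicontinuous and is
at least as large as any one of its terms.

Suppose that (c) holds, with $k\ge0$. The function $h=c/w^{k+1}\ge1/w$, set
equal to $\infty$ on the boundary, is lower semicontinuous on the closed cube.
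It is thus the limit of continuous functions $1\le h_0\le h_1\le\cdots$. Choose
polynomials $P_j$ with
\[h_j-2^{-j}<P_j<h_j-2^{-j-1}.\]
Then $P_0$ and the differences $P_{j+1}-P_j$ are strictly positive on the
closed cube, so they have series by Lemma 1. Their sum is $h$, and multiplying
by $w^{k+1}$ gives (b).

It remains to derive (b) from (a). We first show that
\begin{equation}\mbox{the $i$th output is almost surely one of the values read
from $F_i$.}\label{eq:read}\end{equation}
Otherwise there is an open interval $I$ with $F_i(I)<1$ such that, with
positive probability, this output lies in $I$ and no value read from $F_i$
does. Conditioning $F_i$ on the complement of $I$ does not decrease the
likelihood of these runs. But the new marginal gives $I$ no mass, which
contradicts exactness.

Now let $F_i$ have constant positive densities $\alpha_i,\gamma_i,\beta_i$ on
$(-1,0)$, $(0,1)$ and $(1,2)$. Classify the runs by the numbers of values read,
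by which of these are returned, and by the intervals containing the others.
Integrating out the values not returned shows that the output has pdf
\[\gamma_1\cdots\gamma_p\,\Psi_s(\alpha,\beta,\gamma)\]
at $s\in(0,1)^p$, where $\Psi_s$ is a power series with nonnegative
coefficients. Hence $C$ has a density $c$, and for each choice of the
parameters
\begin{equation}c(\alpha_1+\gamma_1s_1,\dots,\alpha_p+\gamma_ps_p)
=\Psi_s(\alpha,\beta,\gamma)\label{eq:psi}\end{equation}
for almost every $s$. For $u,t\in(0,1)^p$ put
\begin{gather*}
\gamma_i=t_iu_i(1-u_i),\qquad \alpha_i=u_i\{u_i+(1-s_it_i)(1-u_i)\},\\
\beta_i=(1-u_i)\{(1-u_i)+(1-t_i+s_it_i)u_i\}.
\end{gather*}
These sum to one, and $\alpha_i+\gamma_is_i=u_i$. The map from $(u,t,s)$ to
$(\alpha,\gamma,s)$ is a diffeomorphism onto an open set. By Fubini's theorem
we can therefore fix $s$ and $t$ so that (\ref{eq:psi}) holds for almost every
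$u$. The right-hand side is then a series for $c(u)$, and Theorem 1 is proved.

\subsection{Some standard copulas}
For a Gaussian copula with nonsingular correlation matrix, $\log c$ is a
quadratic function of the normal scores $\Phi^{-1}(u_i)$. Since
$\Phi^{-1}(u)^2\le-2\log\{u(1-u)\}$, condition (c) holds. Every such copula, in
any dimension, is therefore a copula from order statistics. The lack of
flexibility reported in \cite{b14} is a feature of the subfamily fitted there,
and not of the construction.

The formulas for the $t$, Clayton and bivariate Gumbel densities show that they
too satisfy (c). (The Clayton parameter is taken to be positive, and the Gumbel
parameter greater than one.) The H\"usler-Reiss density is continuous, and for
fixed $u$ it is $O(\exp\{-a\log^2(1-v)\})$ as $v\to1$, with $a>0$. This is
smaller than any power of $1-v$, so there is no exact procedure.

\subsection{Infinite mean cost}
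\result{Theorem 2}{Suppose that $C$ has a continuous density on $(0,1)^p$, and
that $c(u)\to0$ as $u_1\to0$ for all fixed $u_2,\dots,u_p$. Then every exact
procedure has $\E N_1=\infty$, for every continuous $F$.}

It is enough to consider one draw. Applying $F^{-1}$ to the inputs and $F$ to
the output reduces the problem to uniform marginals. We claim that the output
$X_1$ is almost surely not the smallest value read from the first marginal.

If this fails, there are $0<s<t<1$ such that, with positive probability,
$X_1<s$ and no other value read from that marginal is below $t$. Let $\mu$ be
the density of the output on this event. Change $F_1$ on $(0,t)$ only, so that
its density on $(0,s)$ is $\epsilon$. The likelihood of these runs is
multiplied by $\epsilon$, and exactness gives
\[\epsilon\mu(x)\le\epsilon\,c(\epsilon x_1,x_2,\dots,x_p)\]
for almost every $x$ with $x_1<s$. Letting $\epsilon\to0$ gives $\mu=0$, a
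contradiction.

By the claim and (\ref{eq:read}), $X_1<t$ implies that at least two values
below $t$ were read. Let $V_t$ be the number of such values, and let $T_t$ be
the position of the first value below $t$ in the whole input sequence. Wald's
identity \cite{wald} gives $\E V_t=t\,\E N_1$ and
$\Pr(V_t\ge1)=t\,\E\min(N_1,T_t)$. Hence
\[t=\Pr(X_1<t)\le\E V_t-\Pr(V_t\ge1)=t\,\E\{N_1-\min(N_1,T_t)\}.\]
As $t\to0$ we have $T_t\to\infty$, so the last expectation would tend to zero
if $\E N_1$ were finite. This proves Theorem 2.

The same result holds for any coordinate and for either end of the interval. It
thus applies to the $t$, Clayton and Gumbel copulas above. It also applies to
the Gaussian copula with correlation matrix $R\ne I$, since then
$(R^{-1})_{ii}>1$ for some $i$.

\section{The cost of many draws}
\subsection{The optimal rate}
We call a copula density {\em regular} if
\[c=Pe^g,\]
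where $P$ is a polynomial in the $u_i$ and $1-u_i$ with nonnegative
coefficients, and $g$ is smooth on the closed cube. This includes every copula
of finite order, and the Bessel function, Frank and Plackett copulas.

Let $\mathcal G$ be the set of $G=(G_1,\dots,G_p)$ in which each $G_i$ is a
distribution function on $[0,1]$ with density bounded away from 0 and $\infty$.
Write $D(\cdot\|\cdot)$ for relative entropy, and
$D(G_i)=-\int_0^1\log G_i'(u)\dee u$ for the relative entropy of the uniform
distribution with respect to $G_i$.

\result{Theorem 3}{Let $C$ have a regular density, and fix any continuous $F$.
There are exact procedures for $m=1,2,\dots$ draws that satisfy
$\limsup_m\E N_i/m\le K_i$ at $F$, for $i=1,\dots,p$, if and only if
\begin{equation}D(C\|C_G)\le\sum_{i=1}^pK_iD(G_i)\qquad\mbox{for all }
G\in\mathcal G.\label{eq:cond}\end{equation}
They may then be taken to select order statistics, with sample sizes and ranks
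chosen independently of the data. In particular, the least number of values per
draw that suffices for every marginal is
\begin{equation}\kappa(C)=\sup_{G\in\mathcal G}
\frac{D(C\|C_G)}{\sum_iD(G_i)},\label{eq:kappa}\end{equation}
the case where all the $G_i$ are uniform being omitted.}

Necessity is the usual argument from sequential testing, and holds for any
copula. Compare the marginals $F_i$ with $G_i\circ F_i$. By Wald's identity,
the relative entropy between the two laws of the whole run is
$\sum_iD(G_i)\E N_i$. The relative entropy between the two laws of the output
is $mD(C\|C_G)$, and this cannot be larger. Condition (\ref{eq:cond}) follows.

The rest of this section proves sufficiency. We divide the joint pdf by a
single monomial of the desired degree. Condition (\ref{eq:cond}) makes the main
part of the quotient the exponential of a sum of squares, and such a function
turns out to have negligible cost.

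Assume (\ref{eq:cond}). Varying one $G_i$ at a time shows that $K_i\ge1$. Write
$f=\log c$, let $U$ have distribution $C$, and write $\E_U$ for expectation
over $U$ alone. The pdf of $C_G$ is $c(G(u))\prod G_i'(u_i)$, so
(\ref{eq:cond}) reads
\begin{equation}\E_Uf(G(U))-\E_Uf(U)+\sum_i(K_i-1)D(G_i)\ge0.
\label{eq:cond2}\end{equation}

\subsection{Properties of regular densities}
Let $L(u)=\log\{u/(1-u)\}$. Three facts will be used.

(i) The density $c$ has a series of bounded cost. This follows from Lemma 1.

(ii) For some constant $a$, the function $a-f$ has a series of weight $O(1/c)$.
To see this, make $P$ homogeneous of degree $n$ in each pair $(u_i,1-u_i)$, and
rescale it so that $1-P$ also has nonnegative coefficients. Then
$-\log P=\sum_{j\ge1}(1-P)^j/j$ has weight at most $np/P$, and Lemma 1 deals
with $-g$.

(iii) As a function of the variables $L(u_i)$, $f$ has bounded derivatives of
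every positive order; in particular $f$ is tame. Indeed, $\log P$ is
$n\sum_i\log(1-u_i)$ plus the logarithm of a finite positive combination of the
functions $\exp\sum_ik_iL(u_i)$. The derivatives of the latter are cumulants of
a bounded random vector. Those of $\log(1-u_i)$ and of $g$ are also bounded.

\subsection{Cut points}
Fix $\epsilon>0$, a rational $\eta\in(0,1/2)$, and an integer $d$ such that
$\eta d$ is a positive integer. Our configuration consists of the $m$ required
vectors $u^1,\dots,u^m$, together with cut points
\[0=z_{i0}<z_{i1}<\dots<z_{id}=1\]
in each column, which are discarded at the end. Put
$\pi_{il}=z_{il}-z_{i,l-1}$ and $b=\lfloor\sqrt m\rfloor$. We seek a series for
the pdf proportional to
\[\prod_{i,l}\pi_{il}^b\,\prod_{j=1}^mc(u^j).\]
Under this pdf the $u^j$ are independent draws from $C$, so any series for it
gives an exact procedure.

The vector $z$ of cut points is independent of the $u^j$, and its spacings in
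each column have a symmetric Dirichlet distribution. Let $z^*_{il}=l/d$ and
$\pi_{\min}=\min\pi_{il}$. As $m\to\infty$, $z\to z^*$ in probability, and each
negative moment of $\pi_{\min}$ is eventually bounded. Hence
\begin{equation}\E h(z)\to h(z^*)\quad\mbox{if $h$ is continuous at $z^*$ and }
h=O(\pi_{\min}^{-r}).\label{eq:ui}\end{equation}

Let $G^z\in\mathcal G$ be the piecewise linear map with $G^z_i(l/d)=z_{il}$,
and put
\[H(z)=\E_Uf(G^z(U)),\qquad D_i(z)=D(G_i^z)=-d^{-1}\sum_l\log(d\pi_{il}).\]
We write
\begin{equation}\prod_jc(u^j)=e^{mH(z)}\times
\exp\Big\{\sum_jf(u^j)-mH(z)\Big\},\label{eq:split}\end{equation}
and treat the two factors in turn.

\subsection{The main factor}
Call a smooth function of $z$ tame if it is $O(\log(1/\pi_{\min}))$ and each
derivative is $O(\pi_{\min}^{-r})$. Setting
$\pi_{il}=x_{il}/\sum_{l'}x_{il'}$ turns it into a tame function on
$(0,1)^{pd}$. On substituting $x=\pi$, Lemma 2(b) therefore holds for such
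functions, with $\pi_{\min}$ in place of $w$.

The $D_i$ are tame, and so is $H$. For we can write
\[G_i^z(u)=\sum_ls_l\pi_{il},\qquad 1-G_i^z(u)=\sum_l(1-s_l)\pi_{il},\]
with $s_l=s_l(u)\in[0,1]$. These two quantities are at least $d\pi_{\min}u$ and
$d\pi_{\min}(1-u)$, and at most $du$ and $d(1-u)$. Also $s_l/G_i^z$ and
$(1-s_l)/(1-G_i^z)$ are at most $1/\pi_{\min}$. So $L(G_i^z(u))-L(u)$ is tame
in $z$, uniformly in $u$. By (iii) the same is true of $f(G^z(u))-f(u)$, and
hence $H$ is tame.

Now define the tame function
\[\psi(z)=H(z)-H(z^*)+\sum_i(K_i-1+\epsilon)D_i(z),\]
so that
\begin{equation}e^{mH(z)}=\mbox{const}\times
\prod_{i,l}\pi_{il}^{m(K_i-1+\epsilon)/d}\;e^{m\psi(z)}.
\label{eq:main}\end{equation}
We have $\psi(z^*)=0$, and by (\ref{eq:cond2}) $\psi\ge\epsilon\sum_iD_i$
everywhere. Thus $\psi$ has a positive definite Hessian at $z^*$, and is
bounded away from zero outside any neighbourhood of $z^*$.

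With $y=z-z^*$, Taylor's formula gives $\psi=y^TS(y)y$, where $S$ is smooth,
symmetric, and positive definite on a small ball about 0. Choose smooth
functions with $\chi_1^2+\chi_2^2=1$, such that $\chi_1$ has compact support in
this ball and $\chi_2$ vanishes near 0 and equals 1 outside the ball. Then
\[\psi=|\chi_1S^{1/2}y|^2+(\chi_2\psi^{1/2})^2.\]
So $\psi$ is a finite sum of squares $\phi^2$, where each $\phi$ is tame and
$\phi(z^*)=0$.

To each square we apply the Hubbard-Stratonovich identity \cite{hubbard}
\begin{equation}e^{m\phi^2}=(2\pi)^{-1/2}\int_{-\infty}^\infty
e^{-t^2/2}\,e^{\sqrt{2m}\,t\phi}\dee t.\label{eq:hs}\end{equation}
By Lemma 2(b) the integrand has a series of cost
$O((1+\sqrt m|t|)\pi_{\min}^{-r})$, with coefficients measurable in $t$. The
cost of the integral is the average of the costs, weighted by the integrand.
Under this weighting $t$ is normal with mean $\sqrt{2m}\,\phi$ and variance 1.
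The cost of $e^{m\phi^2}$ is therefore
\[O\big((\sqrt m+m|\phi(z)|)\,\pi_{\min}^{-r}\big),\]
which has mean $o(m)$ by (\ref{eq:ui}).

Finally, round the exponents in (\ref{eq:main}) up to integers, and correct for
this by Lemma 2(b) at mean cost $O(1)$. We have shown that $e^{mH}$ is the
product of a monomial of degree $m(K_i-1+\epsilon)+O(1)$ in column $i$ and a
series of mean cost $o(m)$.

\subsection{The remaining factor}
We now give the second factor of (\ref{eq:split}) a series of mean cost at most
\begin{equation}m\{A\eta+A_\eta/d+o(1)\}.\label{eq:rest}\end{equation}
Here $A$ denotes constants depending only on $C$, and $A_\eta$ constants
depending only on $C$ and $\eta$. Neither depends on $d$.

The cut points divide the cube into cells $k=(k_1,\dots,k_p)$. A cell is
{\em inner} if $\eta d<k_i\le(1-\eta)d$ for every $i$. Thus $G^z$ maps
$Q=[\eta,1-\eta]^p$ onto the union of the inner cells. Each ordering of the
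configuration may be treated separately, so the cell containing each $u^j$ can
be regarded as given.

Consider first the outer cells. On average they contain at most $2p\eta m$ of
the $u^j$, and for each of these we use the series (i) for $c(u^j)$. By (ii),
the factor $\exp[-m\E_U\{f(G^z(U));U\notin Q\}]$ has a series of cost at most
\[Am\,\E_U\{1/c(G^z(U));\,U\notin Q\}\le Am\eta\,(d\pi_{\min})^{-np}.\]
The inequality holds because $P(G^z(u))\ge(d\pi_{\min})^{np}P(u)$, and the
complement of $Q$ has volume at most $2p\eta$. By (\ref{eq:ui}), the outer
cells contribute at most $m\{A\eta+o(1)\}$.

For the inner cells, use (iii) to choose $B$ with
$u_i(1-u_i)|\partial_if|\le B-1$ for all $i$. If $v\le u$ coordinatewise, then
\begin{equation}B\sum_i\{L(u_i)-L(v_i)\}\pm\{f(u)-f(v)\}
=\sum_i(u_i-v_i)h_i^\pm(u,v),\label{eq:inc}\end{equation}
where $h_i^\pm$ is the average of $B/\{x_i(1-x_i)\}\pm\partial_if(x)$ along the
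segment from $v$ to $u$. These are moderate functions on $(0,1)^{2p}$, they are
at least 1, and they do not involve $d$. By Lemma 2(a), (\ref{eq:inc}) has a
series of weight at most $A\{w(u)w(v)\}^{-r}\max_i(u_i-v_i)$. The same argument
applies to a single increment $L(u_i)-L(v_i)$. When $u$ and $v$ lie in the same
inner cell, all these weights are at most $A\omega$, where
\[\omega(z)=\max_{i,l}\pi_{il}\;
\prod_i\{z_{i,\eta d}(1-z_{i,(1-\eta)d})\}^{-r}.\]
By (\ref{eq:ui}), $\E\omega\to A_\eta/d$.

Let the inner cell $k$ have lower corner $v^k$, and contain $n_k$ of the $u^j$.
Let $\tau_k$ be the probability that $G^z(U)$ lies in it, which does not depend
on $z$. Put
\[\lambda_k=\sum_i\{L(z_{ik_i})-L(z_{i,k_i-1})\},\qquad
\Lambda=\sum_i\{L(z_{i,(1-\eta)d})-L(z_{i,\eta d})\},\]
and for $u$ in this cell put
\[Y^\pm(u)=B\lambda_k\pm\{f(u)-f(v^k)\}.\]
This is (\ref{eq:inc}) with $v=v^k$, plus $B$ times the increments of $L$ from
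$u$ to the upper corner. It thus has a series of weight at most $A\omega$. With
all sums restricted to inner cells, we have the identity
\begin{align*}
\sum_jf(u^j)&-m\E_U\{f(G^z(U));U\in Q\}\\
={}&\sum_jY^+(u^j)+m\E_U\{Y^-(G^z(U));U\in Q\}
+2Bm\Big(\frac\Lambda d-\sum_k\tau_k\lambda_k\Big)\\
&-\frac{2Bm}d\Lambda+\sum_k(n_k-m\tau_k)\{f(v^k)-B\lambda_k\}.
\end{align*}

Since $U_i$ is uniform, the $\tau_k$ with a given value of $k_i$ sum to at most
$1/d$. So $\Lambda/d-\sum\tau_k\lambda_k$ is a nonnegative combination of
increments of $L$ across inner cells, with coefficients summing to at most $p$.
The first three terms on the right therefore have a series of weight at most
$Am\omega$, and their exponential has mean cost at most $m\{A_\eta/d+o(1)\}$.

The fourth term is a sum of $2p$ terms of the form $\pm(2Bm/d)L(z_{il})$, with
$l=\eta d$ or $l=(1-\eta)d$. Lemma 2(b) in one variable gives its exponential
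a mean cost of at most $m\{A_\eta/d+o(1)\}$.

In the last term, $f(v^k)-B\lambda_k$ is a tame function of the corners of the
cell. By Lemma 2(b) the exponential has cost
$O(\sum_k(1+|n_k-m\tau_k|)\pi_{\min}^{-r})$. Given $z$, $n_k$ is binomial, with
a probability that tends to $\tau_k$ as $z\to z^*$. Hence
$\E(n_k/m-\tau_k)^2\to0$, and by the Cauchy-Schwarz inequality the mean cost is
$o(m)$. This establishes (\ref{eq:rest}).

We can now count the values drawn from $F_i$. There are $m$ outputs, and
$d-1+bd=o(m)$ values for the cut points. Adding the two factors of
(\ref{eq:split}),
\[\limsup_{m\to\infty}\E N_i/m\le K_i+\epsilon+A\eta+A_\eta/d.\]
The excess over $K_i$ is made as small as we wish by choosing $\epsilon$ and
$\eta$, and then $d$. Every choice gives an exact procedure, so letting the
choices vary slowly with $m$ completes the proof of Theorem 3.

\section{Examples}
\subsection{Copulas of order $n$}
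\result{Theorem 4}{Every copula of order $n$ has $\kappa(C)\le(n+1)/2$, and
Baker's copula has $\kappa(C_n)=(n+1)/2$, in every dimension $p\ge2$.}

Revealing the ranks $J_i$ can only increase the relative entropy. Given $U_i$,
the variable $J_i-1$ is binomial with parameters $n-1$ and $U_i$. Hence
\[D(C\|C_G)\le\sum_i\{D(G_i)+(n-1)\Delta(G_i)\},\]
where for a single distribution function $G$
\[\Delta(G)=\int_0^1\Big\{u\log\frac u{G(u)}
+(1-u)\log\frac{1-u}{1-G(u)}\Big\}\dee u.\]
It suffices to show that $2\Delta(G)\le D(G)$, for which we adapt Talagrand's
proof of the transportation inequality \cite{talagrand}. The function
$\xi(u)=L(G(u))-L(u)$ is bounded, and
\[T(u)=1+u(1-u)\xi'(u)=\frac{u(1-u)G'(u)}{G(u)\{1-G(u)\}}.\]
Substituting for $G'$ and integrating by parts,
\[D(G)-2\Delta(G)=\int_0^1\{(2u-1)\xi-\log T\}\dee u
=\int_0^1(T-1-\log T)\dee u\ge0.\]

For the lower bound, let $\lambda>0$ be the smallest eigenvalue of the Spearman
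correlation matrix of a regular copula, with unit eigenvector $a$. Take
$G_i'(u)=1+12\delta a_i(u-1/2)$, so that $\sum_iD(G_i)\sim6\delta^2$ as
$\delta\to0$. The bounded statistic $Z=\sum a_i(u_i-1/2)$ has mean 0 under $C$.
Under $C_G$ it has mean $\delta$, and variance tending to $\lambda/12$. With
$s=12\delta/\lambda$, the variational bound for relative entropy gives
\[D(C\|C_G)\ge-\log\int e^{-sZ}\dee C_G\sim6\delta^2/\lambda.\]
Therefore
\begin{equation}\kappa(C)\ge1/\lambda.\label{eq:spear}\end{equation}
For $C_n$ we have $\lambda=1-(n-1)/(n+1)=2/(n+1)$, and Theorem 4 follows.

Repeating Baker's scheme wastes $n-1$ values from each marginal per draw. In
the long run exactly half of this waste can be avoided.

\subsection{The Bessel function copula}
Relative entropy is jointly convex. So a mixture of copulas of finite order,
with mean order $\bar n$, has $\kappa\le(\bar n+1)/2$. The Bessel function
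copula gives $C_n$ a weight proportional to $\theta^n/\{n!(n-1)!\}$. Its mean
order is $\theta^{1/2}I_0/I_1$ and its Spearman correlation is $I_3/I_1$
\cite{b14}, where the modified Bessel functions have argument $2\theta^{1/2}$.
Using (\ref{eq:spear}) and $I_1-I_3=2\theta^{-1/2}I_2$, we obtain
\[\frac{\theta^{1/2}I_1}{2I_2}\le\kappa\le\frac12+\frac{\theta^{1/2}I_0}{2I_1}.\]
The gap between these bounds tends to $1/4$ as $\theta\to\infty$. For the value
$\theta=23.7$ fitted to the athletes' data in \cite{b14}, the mean order is
about 5.1, while $\kappa$ lies between 2.8 and 3.1.

\subsection{Comparison with Fisher information}
Restricting (\ref{eq:kappa}) to infinitesimal changes of the marginals gives a
ratio of Fisher informations, as in the Cram\'er-Rao bound. This can be
strictly smaller than $\kappa$.

Let $g(u)=6u^2-6u+1$, for which $\int g=0$, $\int g^2=1/5$ and $\int g^3>0$,
and take $c(u,v)=1-\epsilon g(u)g(v)$ with $\epsilon>0$ small. For
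$G_i(u)=u+\delta a_i(u)$, the ratio in (\ref{eq:kappa}) tends as $\delta\to0$
to
\[1+\frac{2\epsilon\int ga_1'\int ga_2'}{\int a_1'^2+\int a_2'^2}+O(\epsilon^2)
\le1+\frac\epsilon5+O(\epsilon^2),\]
uniformly in the functions $a_i$. Now instead choose $G_1=G_2$ so that
$G_i(U_i)$ has density $1+sg$. For a small fixed $s>0$,
\[D(G_1)=\int(1+sg)\log(1+sg)<s^2/10,\]
because $\int g^3>0$. The ratio is then
$1+\epsilon s^2/\{50D(G_1)\}+O(\epsilon^2)$, and the coefficient of $\epsilon$
exceeds $1/5$.

\section{Conclusions}
Once its order is allowed to be random, Baker's construction gives every copula
that can be imposed exactly on unknown marginals. The class is large, and
includes all nonsingular Gaussian copulas, although for these (apart from
independence) the mean order must be infinite.

For regular densities the construction is also optimal when many draws are
wanted, provided that their ranks are chosen jointly. No procedure that
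inspects the values has a better rate. The rate is the ratio (\ref{eq:kappa}),
which can exceed the corresponding ratio of Fisher informations.

Two limitations should be noted. Cost has been measured only by the number of
marginal values used, and we have not given an efficient way to compute the law
of the sample sizes and ranks. Also, although the lower bound in Theorem 3
holds for every copula, its attainment has been proved only for regular
densities. Whether it is attained whenever a single draw has finite mean cost
remains open.

\end{document}
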